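# Convergence and divergence of Kullback-Leibler ARMA approximants

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine in what sense the ARMA approximants of Georgiou and Lindquist, obtained by convex Kullback-Leibler model matching, converge as the model order grows. They converge in $L^1$ for every spectral density with integrable logarithm. The ARMA$(n,n)$ approximants converge almost everywhere if the cepstral coefficients satisfy $\sum kc_k^2<\infty$, and the weight $k$ cannot be replaced by any weight that is $o(k)$. They can be unbounded at every frequency for a positive continuous density, and at almost every frequency for one that is Hölder continuous of all orders below $1/2$. Among positive densities of smoothness $\alpha$, the largest Hausdorff dimension of the divergence set is exactly $\min\{1,2/(1+2\alpha)\}$. Any fixed amount of Enqvist's regularization restores uniform convergence for positive Hölder continuous densities.

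## I. INTRODUCTION

A method of approximation is expected to improve when it is given more parameters. For autoregressive (AR) modeling this is classical: the maximum-entropy approximants of a positive Hölder continuous spectral density converge uniformly [13, Chapter XII]. For ARMA modeling, Georgiou and Lindquist [8] introduced an approximant $P/Q$ of a density $\Phi$ that shares the main virtues of the AR approximant. It is unique, it is computed by convex optimization, and it depends on finitely many moments. Convexity is gained by minimizing the Kullback-Leibler divergence between $P$ and $Q\Phi$, rather than between $P/Q$ and $\Phi$. The error is thus weighted by a polynomial that the optimizer itself selects, and one may ask whether $P/Q$ approaches $\Phi$ at all.

In the present paper we answer this question. In the mean, it always does. At individual frequencies it need not, since the optimizer can place tall, narrow spikes where the weight is small. We show that these spikes can sit at rational multiples of $\pi$ whose denominators grow with the model order. Pointwise convergence then becomes a matter of Diophantine approximation. This leads to a sharp condition for convergence almost everywhere and to the exact size of the exceptional set.

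The approximant is closely related to simultaneous matching of covariances and cepstral coefficients. That problem was studied by Musicus and Kabel [9], who reduced it to a generalized eigenvalue problem, and by Byrnes, Enqvist and Lindquist [2], [3]. Later work treats regularization [6], boundary solutions, discretization and several variables [11], [15]. These theories keep the order fixed, and we know of no earlier result on pointwise convergence as it grows.

In a different direction, $L^1$ convergence of entropy estimates from linear moments was established by Borwein and Lewis [1]. There is also a parallel with Padé approximants, which converge in measure for meromorphic functions [10] but can diverge at every nonzero point [14]. Our positive results use a Pythagorean inequality in the spirit of Csiszár [5]. Our examples combine the Carathéodory-Fejér theorem [4], Riesz products [16], and the Cantor set construction behind Jarník's theorem [7].

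In Section II we fix notation. The main theorems are stated in Section III, where their convergence assertions are proved. In Section IV we solve the approximation problem explicitly for a family of spectra, from which the divergent examples are assembled in Section V. Section VI treats the regularized problem.

## II. FORMULATION OF THE PROBLEM

We write $z=e^{i\theta}$ on the unit circle and $d\mu=d\theta/2\pi$. The letters $C$ and $c$ denote positive constants. A *spectral density* is an even function $\Phi\ge0$ such that $\Phi$ and $\log\Phi$ are integrable. Its covariance lags and cepstral coefficients are

$$r_k=\int\cos k\theta\;\Phi\,d\mu,\qquad c_k=\int\cos k\theta\,\log\Phi\,d\mu .$$

Let $\mathcal P_n$ be the set of nonzero nonnegative cosine polynomials of degree at most $n$. The problem of [8] is to minimize

$$\mathbb S(P,Q)=\int P\log\frac{P}{Q\Phi}\,d\mu$$

over $\mathcal P_m\times\mathcal P_n$ subject to

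$$\int P\,d\mu=\int Q\Phi\,d\mu=1. \tag{1}$$

Minimizers exist, and all have the same ratio $P/Q$ [8, Theorem 1]. We denote this ratio by $\hat\Phi_{n,m}$ and abbreviate $\hat\Phi_n:=\hat\Phi_{n,n}$.

Suppose that $P\in\mathcal P_m$ and $Q\in\mathcal P_n$ are strictly positive and that $P/Q$ has the same $r_0,\dots,r_n$ and $c_1,\dots,c_m$ as $\Phi$. Then $P/Q=\hat\Phi_{n,m}$ [8, Theorem 3], and we call the approximant *interior*. For boundary solutions even covariance matching may fail [11], so our convergence proofs will not use moment conditions.

Let $E_n(\Phi)$ be the uniform distance from $\Phi$ to the cosine polynomials of degree at most $n$. For $\alpha>0$, let $\Lambda^\alpha$ be the class of continuous, strictly positive spectral densities with $E_n(\Phi)=O(n^{-\alpha})$. For noninteger $\alpha$ these are the positive densities in the Hölder class $C^\alpha$ [16, Chapter III]. Finally, define

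$$\mathcal D(\Phi):=\{\theta\mid \hat\Phi_n(\theta)\not\to\Phi(\theta)\},$$

$$\mathcal U(\Phi):=\big\{\theta\;\big|\;\sup\{\hat\Phi_n(\theta):\hat\Phi_n\text{ is interior}\}=\infty\big\}.$$

For continuous $\Phi$ we have $\mathcal U(\Phi)\subset\mathcal D(\Phi)$. Divergence on $\mathcal U(\Phi)$ occurs along stable, minimum-phase models that match all their data exactly.

## III. CONVERGENCE AND DIVERGENCE

**Theorem 1:** For every spectral density $\Phi$ the following hold:

- (i) $\hat\Phi_{n,m}\to\Phi$ in $L^1$ as $n+m\to\infty$.
- (ii) If $\sum_{k\ge1}kc_k^2<\infty$, then for each sequence $m(n)$ we have $\hat\Phi_{n,m(n)}\to\Phi$ almost everywhere as $n\to\infty$.

The hypothesis in (ii) is that of the strong Szegő theorem. Statement (ii) of the next theorem shows that its weight is best possible.

**Theorem 2:** There are spectral densities, arbitrarily close to $1$ in the uniform norm, of each of the following kinds:

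- (i) $\Phi$ is continuous and strictly positive, and $\mathcal U(\Phi)$ is the whole circle.
- (ii) For prescribed weights $w_k\ge0$ with $w_k=o(k)$, we have $\sum w_kc_k^2<\infty$ and $\Phi\in\Lambda^\alpha$ for all $\alpha<1/2$, and $\mathcal U(\Phi)$ has full measure.
- (iii) $\Phi$ is strictly positive and extends to an entire function of $\theta$, and $\mathcal U(\Phi)$ contains a dense $G_\delta$ set.

Thus even analyticity does not ensure convergence at all frequencies. Smoothness does, however, limit the Hausdorff dimension of the exceptional set.

**Theorem 3:** For every $\alpha>0$,

$$\max_{\Phi\in\Lambda^\alpha}\ \dim\mathcal D(\Phi)=\min\Big\{1,\frac{2}{1+2\alpha}\Big\}.$$

The convergence assertions rest on a single inequality. For nonnegative functions set

$$I(u,v):=\int\Big(u\log\frac uv-u+v\Big)d\mu .$$

Applying $\log x\le x-1$ to $\sqrt{v/u}$ and to $u/v$ gives

$$\int(\sqrt u-\sqrt v)^2d\mu\le I(u,v)\le\int\frac{(u-v)^2}{v}\,d\mu. \tag{2}$$

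**Lemma 4:** Let $\hat\Phi=\hat\Phi_{n,m}$. Then $\int\hat\Phi\,d\mu\le\int\Phi\,d\mu$, and

$$I(P,Q\hat\Phi)\le I(P,Q\Phi)\quad\text{for all }(P,Q)\in\mathcal P_m\times\mathcal P_n. \tag{3}$$

*Proof:* Let $(\hat P,\hat Q)$ be a minimizer and $s\ge0$ the optimal value. For any pair in $\mathcal P_m\times\mathcal P_n$, with $p=\int P\,d\mu$ and $q=\int Q\Phi\,d\mu$,

$$I(P,Q\Phi)=p\,\mathbb S(P/p,Q/q)+p\log(p/q)-p+q\ge sp,$$

with equality at $(\hat P,\hat Q)$. Hence, for $t>0$,

$$\frac1t\Big[I\big(\hat P+tP,(\hat Q+tQ)\Phi\big)-I(\hat P,\hat Q\Phi)\Big]\ge s\int P\,d\mu\ge0 .$$

The integrand of $I$ is jointly convex, so its difference quotients decrease as $t\downarrow0$. They are integrable, and monotone convergence yields

$$\int\Big(P\log\frac{\hat\Phi}{\Phi}+Q(\Phi-\hat\Phi)\Big)d\mu\ge0 .$$

The same argument applies to the direction $(P,Q)=(0,1)$ and proves the first claim. For $(P,Q)\in\mathcal P_m\times\mathcal P_n$, the left side equals $I(P,Q\Phi)-I(P,Q\hat\Phi)$. ■

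In particular, $\hat\Phi_{n,m}$ is integrable, and so has no poles on the circle after cancellation.

*Proof of Theorem 1:* Let $a_n$ be the monic prediction error polynomial of order $n$ for $\Phi$, let $\sigma_n^2$ be the error variance, and put $Q_n=|a_n|^2/\sigma_n^2$. Then

$$s_n:=I(1,Q_n\Phi)=\log\sigma_n^2-c_0 .$$

Szegő's theorem states that $s_n\to0$. The strong Szegő theorem, in Ibragimov's sharp form, states that $\sum_{n\ge0}s_n=\sum_{k\ge1}kc_k^2$ [12, Chapters 2 and 6]. By (2) and (3), for every $m$,

$$\int\big(1-\sqrt{Q_n\Phi}\big)^2d\mu\le s_n,\qquad \int\Big(1-\sqrt{Q_n\hat\Phi_{n,m}}\Big)^2d\mu\le s_n. \tag{4}$$

If $\sum s_n<\infty$, both $Q_n\Phi$ and $Q_n\hat\Phi_{n,m(n)}$ therefore tend to $1$ almost everywhere. This proves (ii).

For (i), Lemma 4 gives

$$\int|\hat\Phi_{n,m}-\Phi|\,d\mu\le2\int(\Phi-\hat\Phi_{n,m})_+\,d\mu,$$

so convergence in measure suffices. Passing to subsequences, we may assume that $n\to\infty$ or $m\to\infty$. The first case follows from (4).

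In the second case, let $P_m$ be the $m$th Fejér mean of $\min\{\Phi,M\}$. By (2), and (3) with $Q=1$,

$$\int\Big(\sqrt{\hat\Phi_{n,m}}-\sqrt\Phi\Big)^2d\mu\le4I(P_m,\Phi).$$

By dominated convergence, $I(P_m,\Phi)\to I(\min\{\Phi,M\},\Phi)\le\int_{\Phi>M}\Phi\,d\mu$. Letting $M\to\infty$ completes the proof. ■

*Proof of Theorem 3, upper bound:* We may assume $\alpha>1/2$. Let $S_n$ be a cosine polynomial attaining $E_n(\Phi)$. It is positive for large $n$, and then (2) and (3) give

$$\int\Big(\sqrt{S_n}-\sqrt{\hat\Phi_n}\Big)^2d\mu\le I(S_n,\Phi)\le Cn^{-2\alpha}.$$

Fix $t>0$. Since the $S_n$ are uniformly bounded, the set $U_n=\{|\hat\Phi_n-S_n|>t\}$ has measure at most $C_tn^{-2\alpha}$. Write $\hat\Phi_n=P/Q$ in lowest terms. Then $U_n$ is defined by the inequality $(P-S_nQ)^2>t^2Q^2$, of degree at most $4n$, so it consists of at most $8n$ arcs.

For $0<\beta\le1$, Hölder's inequality bounds the sum of the $\beta$th powers of their lengths by a constant times $n^{1-\beta-2\alpha\beta}$. This is summable in $n$ when $\beta>2/(1+2\alpha)$. Hence $\limsup U_n$ has dimension at most $2/(1+2\alpha)$. The union of these sets over $t=1,\frac12,\frac13,\dots$ contains $\mathcal D(\Phi)$. ■

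The remaining statements are proved in Section V.

## IV. A FAMILY OF SPECTRA WITH EXPLICIT APPROXIMANTS

We shall need the Carathéodory-Fejér theorem [4] in the following form. Let $f$ be a polynomial with $f(0)\ne0$. Let $\varrho$ be the operator norm of the lower triangular Toeplitz matrix formed from its first $n+1$ Taylor coefficients. Then exactly one analytic function $B$, bounded by one in the unit disc, satisfies

$$\varrho B=f+O(z^{n+1}), \tag{5}$$

and it is a Blaschke product of degree at most $n$. By uniqueness, $B$ has real coefficients if $f$ does. Moreover, $\varrho$ increases to $\|f\|_\infty$ as $n\to\infty$.

Fix $H\ge20$ and $0<\eta\le H^{-3}$. We call a real polynomial $g$ of degree $d\ge1$ *admissible* if $g(0)=0$, $\|g\|_\infty\le\eta$, and

$$\|\tau+g\|_\infty=\tau+g(1)\quad\text{for all }\tau\in[H-1,H].$$

In particular $g(1)\ge0$. By the Fejér-Riesz theorem there is a real polynomial $V$ of degree at most $d$ such that, on the circle,

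$$|V|^2=(H+g(1))^2-|H+g|^2\le4H\eta .$$

For an integer $K>d$ define

$$W=1-g+z^KV,\qquad \gamma=1+2Hg(1)+g(1)^2,\qquad \Psi=|W|^2/\gamma. \tag{6}$$

We have $1\le\gamma\le1+3H\eta$, and $|W-1|\le3\sqrt{H\eta}\le3/20$ in the closed disc. Expanding the square gives

$$|W|^2=\gamma-2(1+H)\operatorname{Re}g+2\operatorname{Re}\big[z^KV(1-\bar g)\big], \tag{7}$$

where the last term has no frequencies below $K-d$. Thus $\Psi$ is a positive cosine polynomial of mean one and degree at most $K+d$, and

$$\|\log\Psi\|_\infty\le C\sqrt{H\eta} \tag{8}$$

with an absolute constant. The purpose of this design is to make the first covariance lags of $\Psi$ proportional to the Markov parameters of $W$.

Let $\varrho_n(\tau)$ be the number $\varrho$ in (5) for $f=\tau+g$. It is continuous in $\tau$, and $\tau\le\varrho_n(\tau)\le\tau+g(1)$. Consider the equation

$$(1+H)\big(1+\varrho_n(\tau)^2-\tau^2\big)=(1+\tau)\gamma. \tag{9}$$

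At $\tau=H$ the left side is at most the right side. At $\tau=H-1$ it is larger, since $1+H>H\gamma$. We may therefore fix a solution $\tau_n\in[H-1,H]$. Put $f_n=\tau_n+g$ and $\varrho_n=\varrho_n(\tau_n)$, let $B_n$ be the corresponding Blaschke product, and set

$$Y_n:=\frac{1+H}{(1+\tau_n)\gamma}\,\big|1+\tau_n-\varrho_nB_n\big|^2 .$$

Note that $Y_n$ does not depend on $K$.

**Proposition 5:** For $1\le n<K-d$, the approximant $\hat\Psi_n$ is interior and equals $Y_n$. Moreover, for every $n\geq1$, we have $Y_n>H$ at each point of the circle where

$$|\varrho_nB_n-f_n|\ge(H-1)/3. \tag{10}$$

*Proof:* The function $h=1+\tau_n-\varrho_nB_n$ is real and rational of degree at most $n$. Since $\varrho_n<1+\tau_n$, it has neither zeros nor poles in the closed disc. Hence $Y_n$ is a ratio of strictly positive elements of $\mathcal P_n$.

By (5) and (6), both $h$ and $W$ equal $1-g+O(z^{n+1})$. Their logarithms agree to the same order, which gives cepstral matching.

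On the circle $|h-1-\tau_n|=\varrho_n$, that is,

$$|h|^2=1+\varrho_n^2-\tau_n^2+2(1+\tau_n)\operatorname{Re}(h-1).$$

By (9) it follows that $\gamma Y_n=\gamma+2(1+H)\operatorname{Re}(h-1)$. Comparison with (7) gives covariance matching.

Finally, $h=1-g-(\varrho_nB_n-f_n)$. So (10) implies $|h|\ge(H-1)/3-1-\eta\ge H/4$, and then $Y_n\ge H^2/(16\gamma)>H$. ■

The next lemma serves to locate the points where (10) holds. We drop the subscript $n$ in its statement and proof.

**Lemma 6:** Let $\kappa=B(1)=\pm1$. There are nonzero real polynomials $a$ and $e$, with $\deg e<d$, such that

$$z^d\big(\varrho^2-f(z)f(1/z)\big)a(z)=\kappa\varrho\,z^{d-1}e(1/z)+z^{n+1}\,z^df(1/z)\,e(z). \tag{11}$$

On the circle,

$$|\varrho B-f|\;|\varrho\zeta+f|=\big|\varrho^2-|f|^2\big|,\qquad\text{where }\ \zeta(z):=\kappa z^{n+2}\frac{e(z)}{e(1/z)}. \tag{12}$$

If $e(1)\ne0$ and $n+2+2e'(1)/e(1)>|g'(1)|$, then $\kappa=1$.

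*Proof:* Write $B=b/a$, where $a$ is a real polynomial of degree at most $n$ and $b(z)=\kappa z^na(1/z)$. If $\deg B<n$, this is arranged by inserting common factors $1+z$. By (5),

$$\varrho b-fa=z^{n+1}e,\qquad\deg e<d .$$

Here $e\ne0$, because $|f|$ is not constant on the circle. Replacing $z$ by $1/z$ and multiplying by $\kappa z^n$, we get

$$\varrho a-f(1/z)\,b=\kappa z^{-1}e(1/z).$$

Eliminating $b$ between the two equations gives (11). Dividing one by the other gives

$$\zeta=\frac{\varrho B-f}{\varrho-f(1/z)B}. \tag{13}$$

On the circle this can be rearranged as $(\varrho B-f)(\varrho+\bar f\zeta)=\zeta(\varrho^2-|f|^2)$. Since $|\zeta|=1$, (12) follows.

Suppose now that $\kappa=-1$ and $e(1)\ne0$. As $B$ is a Blaschke product, $\beta:=B'(1)/B(1)\ge0$. Logarithmic differentiation of (13) at $z=1$ yields

$$n+2+2\frac{e'(1)}{e(1)}=\frac{(\varrho-f(1))\beta+2g'(1)}{\varrho+f(1)}\le|g'(1)|,$$

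because $1\le\varrho\le f(1)$. This proves the last claim. ■

We apply this to two choices of $g$. The first produces spikes at rational multiples of $\pi$.

**Lemma 7:** Let $K\ge4$ and $0<\delta\le\min\{H^{-4},K^{-1}\}$. Take $\eta=H\delta$ and $g=\eta z$, with

$$W=1-H\delta z+H\sqrt\delta\,z^K(1-z). \tag{14}$$

There is a set $\mathcal A\subset[2\pi/3,4\pi/3]$ on which $\max_{1\le n\le K-2}\hat\Psi_n>H$, and which consists of at least $cK^2$ closed intervals of length $2\delta/K$, separated by gaps of at least $K^{-2}$. The constant $c$ is absolute.

*Proof:* The polynomial $g$ is admissible with $d=1$. In Lemma 6, $e$ is therefore constant, $\kappa=1$, and $\zeta=z^{n+2}$. The first column of the Toeplitz matrix shows that $\varrho_n^2\ge\tau_n^2+\eta^2$. If

$$\cos\theta\le-\tfrac12\quad\text{and}\quad|z^{n+2}+1|\le\delta, \tag{15}$$

then $\varrho_n^2-|f_n|^2\ge\tau_n\eta$ and

$$|\varrho_n\zeta+f_n|\le(\varrho_n-\tau_n)+\tau_n\delta+\eta\le3\eta .$$

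By (12), condition (10) holds.

Now take the reduced fractions $p/q\in[3/4,1]$ with $p$ odd and $4\le q\le K$. There are at least $cK^2$ of them, since $3/4$ is one and coprime pairs with $p$ odd have density $4/\pi^2$. The points $\pi p/q$ are at least $\pi/K^2$ apart. On the interval $|\theta-\pi p/q|\le\delta/K$, condition (15) holds with $n=q-2$. Let $\mathcal A$ be the union of these intervals. ■

These spikes miss certain roots of unity of low order. The second choice of $g$ covers such points by one early approximant and leaves the rest of the circle to later ones.

**Lemma 8:** For any $H\ge20$ and $0<\eta\le H^{-3}$, there are an admissible $g$ and an integer $K$ such that $\max_{1\le n<K-d}\hat\Psi_n>H$ on the whole circle.

*Proof:* For an integer $N$ to be chosen, let

$$g(z)=\frac\eta8\big(-z^N+3z^{2N}+3z^{3N}+z^{3N+1}\big).$$

Put $F(\xi)=\tau+\frac\eta8(-\xi+3\xi^2+3\xi^3)$, where $\tau\in[H-1,H]$. For $|\xi|=1$,

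$$F(1)^2-|F(\xi)|^2=\frac{\tau\eta}8\Big(3|1-\xi^2|^2+3|1-\xi^3|^2-|1-\xi|^2\Big)+\frac{\eta^2}{64}\Big(6|1-\xi|^2-3|1-\xi^2|^2\Big).$$

Since $|1-\xi|\le|1-\xi^2|+|1-\xi^3|$ and $|1-\xi^2|\le2|1-\xi|$, this is at least $\tau\eta|1-\xi|^2/17$. For $f=\tau+g=F(z^N)+\frac\eta8z^{3N+1}$, the triangle inequality then gives

$$f(1)-|f(z)|\ge F(1)-|F(z^N)|\ge\frac{\eta}{40}|1-z^N|^2. \tag{16}$$

If $z^N=1$ and $z\ne1$, then $|f(z)|=|F(1)+\eta z/8|<f(1)$. Thus $g$ is admissible, and the only zero of $f(1)^2-|f|^2$ on the circle is a double zero at $z=1$.

Consider first the order $n=N$. By uniqueness in (5), $B_N(z)=B_\circ(z^N)$, where $B_\circ$ solves the first-order problem for $\tau_N-\eta\xi/8$. This is a real Blaschke factor with $B_\circ'(0)<0$, so $B_\circ(1)=-1$. It depends continuously on $\tau_N\in[H-1,H]$. Hence there is an $\omega>0$, depending only on $H$ and $\eta$, such that $\operatorname{Re}B_N\le0$ whenever $|1-z^N|<\omega$. At these points (10) holds with $n=N$. We now choose an integer $J$ with

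$$(H+1)\pi/J\le\eta\omega^2/40 \tag{17}$$

and set $N=J!$.

Next let $n\to\infty$. By Dini's theorem, $\varrho_n(\tau)\to\tau+g(1)$ uniformly in $\tau$. The limit of equation (9) is affine in $\tau$, holds at $H$, and fails at $H-1$. Therefore $\tau_n\to H$, $f_n\to f:=H+g$, and $\varrho_n\to\varrho:=f(1)$.

The polynomial $z^d(\varrho^2-f(z)f(1/z))$ has degree $2d$, and its zeros are symmetric about the circle. It thus has exactly $d-1$ zeros in the open disc. Scale the polynomials $e_n$ of Lemma 6 to unit norm, and pass to any subsequence along which $e_n\to e$ and $\kappa$ is constant. The right side of (11) tends to $\kappa\varrho z^{d-1}e(1/z)$ locally uniformly in the disc. By Hurwitz's theorem, this limit vanishes at those $d-1$ zeros, counted with multiplicity. Consequently $e$ is determined up to sign and has no zeros on the circle.

It follows that, along the full sequence, $e_n/\bar e_n$ converges on the circle to a unimodular function $u$, and $e_n'(1)/e_n(1)$ converges. By Lemma 6, $\kappa=1$ for large $n$, and so $\zeta_n=z^{n+2}(u+o(1))$.

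Fix $z$ with $|1-z^N|\ge\omega$. It is not a root of unity of order at most $J$. Hence $z^{n+2}u(z)$ lies within $\pi/J$ of $-f(z)/|f(z)|$ for infinitely many $n$. For these $n$, (16) and (17) give

$$|\varrho_n\zeta_n+f_n|\le\varrho-|f|+\varrho\pi/J+o(1)\le2(\varrho-|f|)+o(1).$$

By (12), $\limsup|\varrho_nB_n-f_n|\ge(\varrho+|f|)/2>(H-1)/3$ at $z$.

We have shown that the open sets $\{Y_n>H\}$ cover the circle. Finitely many of them suffice. Since they do not depend on $K$, it remains to take $K$ large and apply Proposition 5. ■

## V. PROOFS OF THEOREMS 2 AND 3

Although the approximation problem is nonlinear, the spectra of Section IV can be combined without any error terms.

**Lemma 9:** Let $\Psi_1,\Psi_2,\dots$ be positive cosine polynomials of mean one and degrees at most $M_1,M_2,\dots$, with $\sum\|\log\Psi_k\|_\infty<\infty$. Let $L_k$ be integers such that

$$L_k>2d_{k-1},\qquad\text{where }d_0=0,\quad d_k=d_{k-1}+L_kM_k .$$

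Put $\Phi_k(\theta)=\prod_{j\le k}\Psi_j(L_j\theta)$ and $\Phi=\lim\Phi_k$. If $1\le\nu\le M_k$ and the ARMA$(\nu,\nu)$ approximant $Y$ of $\Psi_k$ is interior, then

$$\hat\Phi_n(\theta)=\Phi_{k-1}(\theta)\,Y(L_k\theta)\quad\text{for }n=\nu L_k+d_{k-1}, \tag{18}$$

and this approximant is interior.

*Proof:* The product converges uniformly to a continuous positive density. Let $X$ be the right side of (18). It is a ratio of strictly positive elements of $\mathcal P_n$.

The difference $Y(L_k\theta)-\Psi_k(L_k\theta)$ has no frequencies below $(\nu+1)L_k$. Hence $X-\Phi_k$ has none below $(\nu+1)L_k-d_{k-1}$, which exceeds $n$. For $j>k$, the difference $\Phi_j-\Phi_{j-1}=\Phi_{j-1}\cdot(\Psi_j(L_j\theta)-1)$ has none below $L_j-d_{j-1}>d_k\ge n$. So $X$ and $\Phi$ have the same $r_0,\dots,r_n$.

Likewise,

$$\log X-\log\Phi=(\log Y-\log\Psi_k)(L_k\theta)-\sum_{j>k}\log\Psi_j(L_j\theta)$$

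contains, apart from a constant, only frequencies greater than $n$. So $c_1,\dots,c_n$ agree as well. ■

In all the constructions below, $\Psi_k$ is of the form (6) with $H=H_k:=20k$. The partial products $\Phi_k$ are uniformly bounded below. Hence, by (18), $\theta\in\mathcal U(\Phi)$ provided that, for infinitely many $k$, one of the approximants of $\Psi_k$ in Proposition 5 exceeds $H_k$ at $L_k\theta$.

*Proof of Theorem 2, statement (i):* Take $\Psi_k$ from Lemma 8 and $L_k=2d_{k-1}+1$. By (8), the numbers $\eta_k$ can be chosen so that $\sum\|\log\Psi_k\|_\infty$ is as small as we please. Every $\theta$ then belongs to $\mathcal U(\Phi)$. ■

For the remaining statements we take $\Psi_k$ and $\mathcal A_k$ from Lemma 7, with parameters $K_k$ and $\delta_k$. We set $M_k=K_k+1$, $\lambda_k=H_k\sqrt{\delta_k}$, and

$$L_1=1,\qquad L_{k+1}=\lceil2\pi K_kL_k/\delta_k\rceil. \tag{19}$$

The pair $(K_k,\delta_k)$ is chosen after $L_k$ is known. In each case $\delta_k$ can be made arbitrarily small. We may thus always require the hypotheses of Lemma 7, together with $\lambda_k\le\lambda_{k-1}/2$, where $\lambda_0>0$ is as small as we please.

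By induction, $d_k\le2K_kL_k<L_{k+1}/2$, so Lemma 9 applies. By (8), $\|\log\Phi\|_\infty\le C\lambda_0$ and

$$E_n(\Phi)\le\|\Phi-\Phi_{k-1}\|_\infty\le C\lambda_k\quad\text{for }d_{k-1}\le n<d_k. \tag{20}$$

In this range $n<2K_kL_k$. Moreover,

$$\mathcal U(\Phi)\supset\limsup_{k\to\infty}\mathcal F_k,\qquad\mathcal F_k:=\{\theta\mid L_k\theta\in\mathcal A_k \bmod 2\pi\}. \tag{21}$$

*Proof of Theorem 2, statement (ii):* Take $\delta_k=1/K_k$. Then $\mu(\mathcal A_k)\ge c$ for an absolute constant $c$. Since $\mathcal F_k$ has period $2\pi/L_k\to0$, every interval $\Delta$ satisfies $\mu(\Delta\cap\mathcal F_k)\ge c\mu(\Delta)/2$ for large $k$. The same bound follows for $\limsup\mathcal F_k$. By Lebesgue's density theorem, this set has full measure.

Choose $K_k$ so large that

$$\lambda_k=H_kK_k^{-1/2}\le(2K_kL_k)^{-1/2+1/k}.$$

By (20), $\Phi\in\Lambda^\alpha$ for all $\alpha<1/2$.

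It remains to control the seminorm defined by $\|\log\Phi\|_w^2:=\sum_{j\ge1}w_jc_j^2$. Dropping the index $k$, the cepstral coefficients of $\Psi$ of positive index are the Taylor coefficients of

$$\log W=\log(1-H\delta z)+\log\Big(1+\frac{\lambda z^K(1-z)}{1-H\delta z}\Big).$$

The coefficients $\ell_j$ of the first term satisfy $\sum j\ell_j^2\le CH^2K^{-2}$. Those of the second term vanish for $j<K$. On the circle that term is $O(\lambda)$ and its derivative is $O(\lambda K)$, so the Cauchy-Schwarz inequality gives $\sum j\ell_j^2\le C\lambda^2K=CH^2$. With $\bar w(K):=\sup_{j\ge K}w_j/j$, we obtain

$$\|\log\Psi_k(L_k\,\cdot)\|_w^2\le CL_kH_k^2\big(\bar w(1)K_k^{-2}+\bar w(K_k)\big).$$

Since $\bar w(K)\to0$, we can also take $K_k$ so large that the right side is at most $4^{-k}$. Then $\|\log\Phi\|_w\le1$. ■

*Proof of Theorem 2, statement (iii):* Take $K_k=4$, and $\delta_k$ so small that $\lambda_k\le e^{-8kL_k}$. By (20), $E_n(\Phi)^{1/n}\to0$. The Fourier coefficients of $\Phi$ therefore decay faster than any exponential, and $\Phi$ is entire. For each $j$, the interior of $\bigcup_{k\ge j}\mathcal F_k$ is dense. The claim follows from (21) and Baire's theorem. ■

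*Proof of Theorem 3, lower bound:* For $\alpha<1/2$ this follows from Theorem 2(ii). For $\alpha\ge1/2$, choose $\delta_k$ so that

$$\lambda_k=(2K_kL_k)^{-\alpha}.$$

Then $\delta_k\le1/K_k$, and $\Phi\in\Lambda^\alpha$ by (20). Take $K_k\ge(H_kL_k)^k$, so that (19) gives

$$\log L_{k+1}=(1+2\alpha+o(1))\log K_k. \tag{22}$$

We use the following estimate [7, Example 4.6]. Suppose that, in a nested construction of closed intervals, each interval of level $k-1$ contains at least $m_k\ge2$ intervals of level $k$. Suppose also that these are separated by gaps of at least $\ell_k$, where $\ell_k$ is strictly decreasing. Then the limit set has dimension at least

$$\liminf_{k\to\infty}\frac{\log(m_1\cdots m_{k-1})}{-\log(m_k\ell_k)} .$$

The intervals of $\mathcal F_{k-1}$ have length $2\delta_{k-1}/(K_{k-1}L_{k-1})\ge4\pi/L_k$. Each therefore contains a full period $[2\pi j/L_k,2\pi(j+1)/L_k]$ of $\mathcal F_k$. By Lemma 7 we may take $m_k=\lceil cK_k^2\rceil$, which is at least $2$ if $K_k$ is large enough, and $\ell_k=1/(K_k^2L_k)$. In view of (22),

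$$\dim\bigcap_k\mathcal F_k\ge\liminf_{k\to\infty}\frac{2\log K_{k-1}+O(1)}{\log L_k+O(1)}=\frac2{1+2\alpha}.$$

By (21), this set lies in $\mathcal U(\Phi)\subset\mathcal D(\Phi)$. ■

## VI. REGULARIZATION AND UNIFORM CONVERGENCE

Following Enqvist [6], the paper [8] also considers minimizing

$$\mathbb S_\varepsilon(P,Q)=\mathbb S(P,Q)-\varepsilon\int\log P\,d\mu$$

subject to (1). The minimizer is unique [8, Theorem 4]. For $m=n$ we denote its ratio by $\hat\Phi_n^\varepsilon$. The extra term was introduced for numerical reasons, at the cost of exact cepstral matching. It also removes the spikes, and it leaves no bias in the limit even when $\varepsilon$ is held fixed.

**Theorem 10:** Let $\varepsilon>0$, $0<\beta<\alpha$ and $\Phi\in\Lambda^\alpha$. Then $\|\hat\Phi_n^\varepsilon-\Phi\|_\infty=O(n^{-\beta})$.

*Proof:* Under (1) we have $\mathbb S_\varepsilon+\varepsilon=\int\phi(P,Q)\,d\mu$, where

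$$\phi(P,Q)=P\log\frac P{Q\Phi}-P+Q\Phi+\varepsilon(P-\log P).$$

For each $\theta$ this function is convex. Its gradient

$$\nabla\phi=\Big(\log\frac P{Q\Phi}+\varepsilon-\frac\varepsilon P,\ \ \Phi-\frac PQ\Big)$$

vanishes at $X_*=(1,1/\Phi)$. The Hessian there,

$$A=\begin{pmatrix}1+\varepsilon&-\Phi\\-\Phi&\Phi^2\end{pmatrix},$$

is continuous in $\theta$ and uniformly positive definite.

Let $\mathcal V_n$ be the space of pairs of cosine polynomials of degree at most $n$ whose first component has mean zero. Let $\Pi$ be the orthogonal projection onto $\mathcal V_n$. Fix $p\in[2,\infty)$ with $1/p<\min\{\beta,\alpha-\beta\}$. By M. Riesz's theorem [16], the norm of $\Pi$ on $L^p$ is bounded by a constant $C_p$ independent of $n$. We claim that

$$\|X\|_p\le C\|\Pi AX\|_p\quad\text{for }X\in\mathcal V_n, \tag{23}$$

with $C$ independent of $n$.

This is a standard finite-section estimate. With $2$ in place of $p$ it follows from the positivity of $A$. In general, choose a matrix cosine polynomial $R$, of degree $d$ say, with $\|\mathrm{Id}-RA\|_\infty\le1/(2C_p)$, and write

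$$X=\Pi(\mathrm{Id}-RA)X+\Pi R\,\Pi AX+\Pi R(\mathrm{Id}-\Pi)AX .$$

The first two terms have $L^p$ norms at most $\|X\|_p/2$ and $C\|\Pi AX\|_p$. The third involves only the cosine coefficients of $AX$ with indices $0,n+1,\dots,n+d$. Its $L^p$ norm is therefore at most $C\|X\|_2\le C\|\Pi AX\|_2\le C\|\Pi AX\|_p$. This proves (23).

For a continuous even pair $Z$, let $G_nZ$ be the solution $X\in\mathcal V_n$ of $\Pi AX=\Pi Z$. By (23) and Nikolskii's inequality $\|X\|_\infty\le Cn^{1/p}\|X\|_p$,

$$\|G_nZ\|_\infty\le Cn^{1/p}\|Z\|_\infty .$$

After decreasing $\alpha$ slightly, without affecting the condition on $p$, we may assume that it is not an integer. Then $1/\Phi\in C^\alpha$. Hence there is a pair $X_n=(1,S_n)$, with $S_n$ a cosine polynomial of degree at most $n$, such that $\|X_n-X_*\|_\infty\le Cn^{-\alpha}$.

On the ball $\|X\|_\infty\le n^{-\beta}$ in $\mathcal V_n$, consider the map

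$$X\mapsto X-G_n\nabla\phi(X_n+X).$$

For large $n$, both components of $X_n+X$ are strictly positive, and Taylor's formula gives

$$\nabla\phi(X_n+X)=AX+O(n^{-\alpha}+n^{-2\beta})$$

uniformly. Since $G_nAX=X$, the image of $X$ has norm at most $Cn^{1/p}(n^{-\alpha}+n^{-2\beta})\le n^{-\beta}$. By Brouwer's theorem the map has a fixed point $X$.

The pair $(P,Q)=X_n+X$ satisfies $\int P\,d\mu=1$ and $\Pi\nabla\phi(P,Q)=0$. Integrating the second component of the gradient against $Q$ gives $\int Q\Phi\,d\mu=1$. By convexity, $(P,Q)$ is the minimizer of $\mathbb S_\varepsilon$. It lies within $O(n^{-\beta})$ of $(1,1/\Phi)$, and the theorem follows. ■

## VII. CONCLUDING REMARKS

We have shown that convex Kullback-Leibler model matching converges in the mean for every spectral density with integrable logarithm. Pointwise, its ARMA$(n,n)$ models can do worse than the AR models they generalize. For the density of Theorem 2(ii), the AR approximants converge uniformly, whereas supplying in addition the exact cepstral coefficients produces divergence almost everywhere. The regularized problem avoids this, and the proof of Theorem 10 shows how: it drives the numerator $P$ uniformly to one.

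Several questions are left open. For $\Phi\in\Lambda^{1/2}$ the divergence set can have dimension one, but we do not know whether it can have positive measure. We have not determined how quickly $\varepsilon$ may decrease with $n$ in Theorem 10. Finally, all our results assume exact moments, and the effect of estimating them remains to be studied.
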